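# Spreading a Hypergraph over a Metric Space: The Approximation Threshold Is $(1-e^{-2})/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of placing the $n$ vertices of a nonnegatively weighted hypergraph on the $n$ points of a metric space, one vertex per point, so as to maximize the weighted sum of the diameters of the edges. The problem contains hypergraph max $k$-cut with given sizes of parts and metric maximum quadratic assignment. For every fixed $\varepsilon>0$ we give a randomized polynomial-time algorithm with expected performance guarantee $(1-e^{-2})/2-\varepsilon$, where $(1-e^{-2})/2\approx0.432$. When the sizes of the edges are unrestricted, no larger constant is attainable unless $NP\subseteq BPP$.

**Keywords:** approximation algorithm, approximation threshold, pipage rounding, hypergraph cut, quadratic assignment, concave relaxation

## 1. Introduction

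Ageev and Sviridenko (2004) introduced pipage rounding to handle assignment constraints exactly. One of their main applications distributes the vertices of a hypergraph among parts of prescribed sizes and collects the weight of every edge that is split. In that problem any two different parts are equally far apart. It is natural to ask what can be guaranteed when the available positions form an arbitrary metric space and an edge earns its diameter.

The original argument does not carry over. It compares a relaxation with the value obtained by placing the vertices independently, and in a general metric this comparison can lose a factor approaching 3 on a single edge of size two.

This paper determines the answer. Put
$$\kappa=1-e^{-2}.$$
For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm achieves the expected ratio $\kappa/2-\varepsilon$ on all hypergraphs and all metrics (Theorem 1). The ratio $\kappa/2+\varepsilon$ cannot be achieved on this class unless $NP\subseteq BPP$ (Theorem 2). The lower bound uses large edges, and we do not claim optimality for any fixed edge size. Even for graphs, however, the algorithm improves on the best published guarantee known to us, the ratio $(1-e^{-1})/2\approx0.316$ of Nagarajan and Sviridenko (2009).

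Section 2 defines the problem and describes the method. Vertices are assigned to ordered pairs of points, and a concave program chooses both the pairs and the vertices that hold them.

In Section 3 we show that the value of this program is at least $\kappa$ times the optimum. This is the main step. Duality reduces it to a statement about two buyers, each of whom must spend a budget without knowing the budget of the other.

In Section 4 we round the program, losing a factor arbitrarily close to 2. The last section proves the matching hardness result.

## 2. Assigning arcs to vertices: A general description

An instance of MAX DIAMETER ASSIGNMENT consists of a hypergraph $(V,E)$ with rational weights $w_S\ge0$ and a set $U$ of points with a rational metric $d$, where $|U|=|V|=n$. Distinct points may be at distance zero. We seek a bijection $\pi:V\to U$ maximizing
$$F(\pi)=\sum_{S\in E}w_S\max_{i,j\in S}d(\pi(i),\pi(j)).$$
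Write $F^*$ for the optimum. Edges with fewer than two vertices earn nothing and are discarded.

Suppose that $U$ consists of $k$ groups, with distance 0 inside a group and 1 between groups. Then we obtain hypergraph max $k$-cut with given sizes of parts. Ageev and Sviridenko (2004) approximate it within $1/2$, and within $1-e^{-1}$ if all edges have at least three vertices. They also show that maximum coverage reduces to the case $k=2$.

If instead all edges have two vertices, we obtain maximum quadratic assignment with the triangle inequality. Arkin et al. (2001) gave a $1/4$-approximation for it, and Nagarajan and Sviridenko (2009) raised the ratio to $(1-e^{-1})/2$. Without the triangle inequality, no constant ratio is possible under a standard complexity assumption (Makarychev et al., 2014). We know of no earlier treatment of the hypergraph problem in general metrics.

To see why independent placement is inadequate, take points $u_1,\dots,u_m,v_1,\dots,v_m$. Let $d(u_s,v_s)=3$, let $d(u_s,v_{s'})=1$ for $s\ne s'$, and let all other distances between distinct points be 2. A vertex distributed uniformly over the $u_s$ and a vertex distributed uniformly over the $v_s$ can be coupled to lie at distance 3. Independent choices give only $1+2/m$.

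**Rotation.** An *arc* is an ordered pair $e=(u,v)\in U\times U$, with tail $u$, head $v$ and length $d_e=d(u,v)$. A permutation $\sigma$ of $U$ defines $n$ arcs $(u,\sigma(u))$, which form disjoint cycles.

Suppose that each vertex holds exactly one of these arcs and each arc has one holder. Toss an independent fair coin for each cycle. According to the outcome, send all holders of its arcs to their tails, or send all of them to their heads. The result is a bijection $\pi$, and we call the operation *rotation*. It is a randomized pipage step on each cycle of the half-integral assignment that divides every vertex between the ends of its arc.

**Property 1.** *Let $i$ hold an arc $e$ and let $j\ne i$ hold an arc $e'$. If $e$ and $e'$ lie on different cycles, or form a cycle of two arcs, then $\mathbb E\,d(\pi(i),\pi(j))\ge d_e/2$.*

In the first case, condition on $\pi(j)=z$ and use $d(u,z)+d(z,v)\ge d(u,v)$. In the second case the distance is always $d_e$. This use of long pairs and the triangle inequality goes back to Hassin et al. (1997) and Arkin et al. (2001).

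**The relaxation.** Let $f(s)=1-e^{-s}$, so that $\kappa=f(2)$. A *bundle* is a nonnegative vector $y$ indexed by arcs. Its *size* is $\sum_e y_e$. Define
$$y(t)=\sum_{e:\,d_e>t}y_e,\qquad \operatorname{val}(y)=\int_0^\infty f(y(t))\,dt .$$
Thus $\operatorname{val}(y)$ is the expected greatest length in a Poisson sample of arcs with intensities $y$. It is concave and nondecreasing in $y$. Concave objectives of this kind are familiar from coverage problems (see Dughmi et al., 2011).

Our program gives a bundle $x_i$ to each vertex $i$:
$$\max\quad L(x)=\sum_{S\in E}w_S\operatorname{val}\Big(\sum_{i\in S}x_i\Big)\tag{1}$$
$$\text{s.t.}\quad \sum_{i\in V}\sum_{v\in U}x_{i,(u,v)}\le1,\qquad \sum_{i\in V}\sum_{v\in U}x_{i,(v,u)}\le1,\qquad u\in U,\tag{2}$$
$$x\ge0.\tag{3}$$
The sizes of the individual bundles are unrestricted. Denote the optimum by $L^*$.

Each integral in (1) is a finite sum. Replacing $f$ by a concave piecewise linear function between $(1-\varepsilon)f$ and $f$ therefore gives a linear program. Hence, for fixed $\varepsilon$, a feasible $x$ with $L(x)\ge(1-\varepsilon)L^*$ can be found in polynomial time.

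## 3. The value of the relaxation

We aim to prove $L^*\ge\kappa F^*$. This would be immediate if every edge could be given two units of arcs as long as its optimal diameter. Arcs of different lengths compete for the same points, however, so we have to trade length against quantity.

We begin with a numerical inequality. Let $\eta:[0,2]\to\mathbb R$ agree with $f$ on $[0,1]$ and at 2, and let it be affine on $[1,2]$. Then $\eta$ is concave and increasing, and $\eta\le f$. For $1\le a\le A\le2$ put
$$\xi(a,A)=\max\{\eta(A),\ \kappa-e^{-a}f(2-A)\}.$$

**Lemma 1.** *Let $a\ge1$, $0<\beta\le a$ and $\lambda\ge0$. Put $A=a+\beta\lambda$ and $B=2-a+(2-\beta)\lambda$. If $B\le A\le2$, then*
$$\big(\xi(a,A)-f(a)\big)\big(\kappa-f(\beta)\big)\le\big(f(a)+e^{-a}\eta(B)-\kappa\big)f(\beta).\tag{4}$$

**Proof:** The hypotheses give $\beta\le a\le2$, so $B\ge0$ and $f(\beta)\le\kappa$. The first factors on the left and right of (4) are, respectively,
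$$X=\max\{e^{-a}-(1-\eta(A)),\ e^{-2}(e^{\beta\lambda}-1)\},\qquad Y=e^{-2}-e^{-a}(1-\eta(B)).$$
We must show that $\Delta=Yf(\beta)-X(\kappa-f(\beta))$ is nonnegative.

Fix $a$ and $\beta$. The admissible values of $\lambda$ form a closed bounded interval starting at 0. On it $Y$ is concave, and $X$ is convex because $\eta$ is affine on $[1,2]$. So $\Delta$ is concave in $\lambda$. At $\lambda=0$ we have $A=a$ and $B=2-a\le1$, which gives $X=Y=0$. It remains to treat the right endpoint, where $A=2$ or $A=B$. We may assume $\lambda>0$. Note that $A+B=2+2\lambda$.

*Case 1.* $A=2$. Then $B=2\lambda$, $\lambda\le1$ and $a=2-\beta\lambda$. The condition $\beta\le a$ becomes $\beta\le2/(1+\lambda)$. Substitution gives
$$\Delta=e^{\beta\lambda-2}\big(\eta(2\lambda)f(\beta)-\kappa f(\beta\lambda)\big).$$
We therefore need
$$\kappa\,\frac{f(\beta\lambda)}{f(\beta)}\le\eta(2\lambda).\tag{5}$$
The left side is nondecreasing in $\beta$, because $sf'(s)/f(s)=s/(e^s-1)$ is decreasing in $s$.

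If $\lambda\le1/2$, raising $\beta$ to 2 turns (5) into an equality. If $\lambda>1/2$, raise $\beta$ to $2/(1+\lambda)$ and write this number as $1+\tau$. Then $\tau\ge0$, $\beta\lambda=1-\tau$ and $1-\lambda=2\tau/(1+\tau)$. The slope of $\eta$ on $[1,2]$ is $f(1)/e$, so
$$\kappa-\eta(2\lambda)=\frac{2\tau}{e(1+\tau)}\cdot2f(1).$$
On the other hand, $e^\tau-e^{-\tau}\ge2\tau$ and $f(1+\tau)\le(1+\tau)f(1)$ give
$$\kappa-\kappa\,\frac{f(1-\tau)}{f(1+\tau)}=\frac{\kappa(e^\tau-e^{-\tau})}{e\,f(1+\tau)}\ge\frac{2\tau}{e(1+\tau)}\cdot\frac{\kappa}{f(1)}.$$
Since $e<3$, we have $\kappa/f(1)=1+e^{-1}>2(1-e^{-1})=2f(1)$. This proves (5).

*Case 2.* $A=B$. Then $A=1+\lambda$ and $a=1+(1-\beta)\lambda$, so $\lambda\le1$ and $\beta\le1$. Keep $\beta$ fixed and let $\lambda$ run over $[0,1]$, with $a,A,B$ given by these formulas.

The functions $e^{-a}$ and $1-\eta(1+\lambda)$ are nonnegative, nonincreasing and convex in $\lambda$. Their product is therefore convex, and $Y$ is concave. Also $X$ is a maximum of convex functions. Thus $\Delta$ is concave along this segment. It vanishes at $\lambda=0$ and is nonnegative at $\lambda=1$ by Case 1. □

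Now give every arc a price $c_e\ge0$, and add a dummy arc of length and price zero. A bundle $y$ *costs* $\sum_e c_ey_e$. For $T\ge0$, let $Q(T)$ be the greatest length of an arc of price at most $T$.

Two buyers who pool their budgets $b$ and $b'$ can buy two units of an arc of price at most $(b+b')/2$, and so obtain the value $\kappa Q((b+b')/2)$. The next lemma says that they can reach this value without knowing each other's budgets.

**Lemma 2.** *For every $b\ge0$ one can choose a bundle $y^b$ of cost at most $b$ in such a way that*
$$\operatorname{val}(y^b+y^{b'})\ge\kappa\,Q\Big(\frac{b+b'}2\Big)\qquad\text{for all }b,b'\ge0 .$$

**Proof:** Each buyer will secure the value
$$P(b)=\sup_{0<A\le2}\eta(A)Q(b/A)$$
alone, and the richer buyer will rely on the poorer one doing so. By definition,
$$P(BT)\ge\eta(B)Q(T)\qquad(0\le B\le2,\ T\ge0).\tag{6}$$

Fix $b$. For $a>0$, let $W(a)$ be the greatest value of a bundle of cost at most $b$ and size at most $a$. The function $W$ is concave, and hence continuous on $[1,2]$. Buying $A$ units of a single arc shows that
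$$W(a)\ge f(A)Q(b/A)\qquad(0<A\le a).\tag{7}$$

Call $a\in[1,2]$ *too small* if
$$W(a)<\xi(a,A)\,Q(b/A)\quad\text{for some }A\in(a,2],\tag{8}$$
and *too large* if
$$W(a)+e^{-a}P\big((2-A')b/A'\big)<\kappa\,Q(b/A')\quad\text{for some }A'\in[1,a).\tag{9}$$

We claim that no $a$ is both. Suppose that (8) and (9) hold. Put
$$Q_1=Q(b/A),\qquad Q_2=Q(b/A'),\qquad \lambda=\frac A{A'}-1,\qquad \beta=\frac{A-a}{\lambda}.$$
Then $Q_1\le Q_2$ and $0<\beta<A'<a$. The number $B$ of Lemma 1 equals $(2-A')A/A'$, which is at most $A$. So Lemma 1 applies.

Buy $a-\beta$ units of an arc attaining $Q(b/A)$ and $\beta$ units of an arc attaining $Q(b/A')$. This bundle has size $a$ and costs at most $(a+\beta\lambda)b/A=b$. Hence
$$W(a)\ge Q_1f(a)+(Q_2-Q_1)f(\beta).\tag{10}$$
By (8) and (10), $(Q_2-Q_1)f(\beta)\le Q_1(\xi(a,A)-f(a))$. Multiply this by $(\kappa-f(\beta))/f(\beta)$ and apply (4) to get
$$(Q_2-Q_1)(\kappa-f(\beta))\le Q_1\big(f(a)+e^{-a}\eta(B)-\kappa\big).$$
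Together with (10), this gives $W(a)+e^{-a}\eta(B)Q_1\ge\kappa Q_2$. But $(2-A')b/A'=B\cdot b/A$, so by (6) this contradicts (9). The claim follows.

The too small numbers and the too large numbers thus form disjoint subsets of $[1,2]$. Both sets are relatively open, since the inequalities defining them are strict and continuous in $a$. The first set misses 2 and the second misses 1. As $[1,2]$ is connected, some $a$ belongs to neither. Fix such an $a$, and let $y^b$ attain $W(a)$.

Using (7) for $A\le a$ and the failure of (8) for $A>a$, we obtain
$$\operatorname{val}(y^b)\ge P(b).\tag{11}$$
Furthermore,
$$\operatorname{val}(y^b)+e^{-a}P\big((2-A)b/A\big)\ge\kappa\,Q(b/A)\qquad(1\le A\le2).\tag{12}$$
For $A<a$, this is the failure of (9). For $A\ge a$ we have $W(a)\ge(\kappa-e^{-a}f(2-A))Q(b/A)$, by (7) if $A=a$ and by the failure of (8) otherwise. Then (12) follows from (6), because $\eta(2-A)=f(2-A)$.

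Finally, let $b\ge b'$. Put $T=(b+b')/2$, and write $b=AT$ and $b'=(2-A)T$ with $A\in[1,2]$. Let $a$ be the number chosen for $b$. Since $f(s+s')=f(s)+e^{-s}f(s')$ and $y^b(t)\le a$ for all $t$,
$$\operatorname{val}(y^b+y^{b'})\ge\operatorname{val}(y^b)+e^{-a}\operatorname{val}(y^{b'}).$$
By (11) for $b'$ and (12) for $b$, the right side is at least $\kappa Q(T)$. □

**Corollary 1.** $L^*\ge\kappa F^*$.

**Proof:** Program (1)–(3) maximizes a smooth concave function under linear constraints. So there are Lagrange multipliers $\mu_u,\nu_u\ge0$ for the two families in (2) such that every $x\ge0$ satisfies
$$L^*\ge L(x)+\sum_{u}(\mu_u+\nu_u)-\sum_{i}\sum_{u,v}(\mu_u+\nu_v)\,x_{i,(u,v)}.\tag{13}$$
Give the arc $(u,v)$ the price $\mu_u+\nu_v$, and put $b_u=\mu_u+\nu_u$.

Let $\pi^*$ be an optimal bijection. For each vertex $i$, take as $x_i$ the bundle of Lemma 2 for the budget $b_{\pi^*(i)}$, with the dummy arc omitted. These bundles cost at most $\sum_ub_u$ in total, so (13) gives $L^*\ge L(x)$.

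Consider an edge $S$. Let its diameter under $\pi^*$ be attained by distinct vertices $i,j$ placed at $u,v$. The prices of $(u,v)$ and $(v,u)$ add up to $b_u+b_v$, so $Q((b_u+b_v)/2)\ge d(u,v)$. Therefore
$$\operatorname{val}\Big(\sum_{i'\in S}x_{i'}\Big)\ge\operatorname{val}(x_i+x_j)\ge\kappa\,d(u,v).$$
Multiplying by $w_S$ and summing completes the proof. □

## 4. Rounding the relaxation

Two obstacles separate Corollary 1 from an algorithm. The fractional supply of arcs must be turned into a permutation, and the vertices of an edge must usually hold arcs on different cycles. Each obstacle can be overcome at the expense of a small fraction of the arcs and a constant number of additional long arcs. We obtain the latter by partial enumeration, a device of Sahni (1975) that Ageev and Sviridenko (2004) used for a knapsack constraint.

Fix an integer $\ell\ge4$ and put $\varepsilon=1/\ell$. We use the following case of a theorem of Chekuri et al. (2011).

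**Fact 1.** *There is an absolute constant $c_0>0$ with the following property. For fixed $\varepsilon\in(0,1/2]$, given a point $z$ of the matching polytope of a graph, one can sample in polynomial time a matching $R$ that contains each edge $e$ with probability $(1-\varepsilon)z_e$. Moreover, for every edge set $Z$, with $\mu=\mathbb E|R\cap Z|$,*
$$\Pr\big[|R\cap Z|\le(1-\varepsilon)\mu\big]\le\exp(-c_0\varepsilon^3\mu).$$

Choose an integer $C\ge1$ with $\sum_{m\ge C}\exp(-c_0\varepsilon^3m/2)\le\varepsilon$, and put
$$M=3\ell^2+1,\qquad K=\ell(C+M).$$

**Lemma 3.** *Let $x$ satisfy (2)–(3), and let $z=\sum_ix_i$. In randomized polynomial time one can find a permutation of $U$ whose cycles have at most $3\ell$ arcs each. With probability at least $1-\varepsilon$, it has at least $(1-3\varepsilon)z(t)-C$ arcs longer than $t$, simultaneously for all $t\ge0$.*

**Proof:** By (2), $z$ lies in the matching polytope of the complete bipartite graph of tails and heads. Sample $R$ by Fact 1.

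List all arcs by nonincreasing length. For each integer $m\ge C$ not exceeding the size of $z$, consider the shortest prefix of $z$-mass at least $m$. With probability at least $1-\varepsilon$, every one of these prefixes contains at least $(1-2\varepsilon)m$ arcs of $R$. In that event $R$ has at least $(1-2\varepsilon)z(t)-C$ arcs longer than $t$. Indeed, this is trivial if $z(t)<C$, and otherwise we take $m=\lfloor z(t)\rfloor$.

The arcs of $R$ form disjoint directed paths and cycles on $U$. Divide each of them into runs of $\ell$ consecutive arcs and a remainder of fewer than $\ell$ arcs. Delete a shortest arc from each full run. For every $t$, this removes at most an $\varepsilon$ fraction of the arcs longer than $t$, and it leaves components with at most $3(\ell-1)$ arcs. Finally, close every path into a cycle and put a loop at every isolated point. □

**Algorithm ROTATE.** If $n\le2K$, try all bijections. Otherwise choose disjoint pairs of points $D_1,\dots,D_K$, where $D_s$ is a farthest pair among the points outside $D_1\cup\dots\cup D_{s-1}$. Let $U'$ be the set of remaining points.

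For every way of assigning $2K$ distinct vertices to the points of these pairs, let $V'$ be the set of remaining vertices and perform the following steps. Return the best bijection found.

1. *Solve.* Find a solution $x$ of (1)–(3), within a factor $1-\varepsilon$ of the optimum, for the instance formed by $V'$, $U'$ and the edges contained in $V'$. Apply Lemma 3 to obtain a permutation of $U'$. Extend it to $U$ by making each $D_s$ a cycle of two arcs.

2. *Release.* Choose $\varepsilon K$ of the pairs uniformly at random and release them. The two vertices of each unreleased pair hold its two arcs. All other vertices are *free*, and all other arcs of the permutation form the *pool*.

3. *Group.* List the pool by nonincreasing length. Cut the list into consecutive blocks of $M$ arcs and a final remainder of fewer than $M$ arcs. The *nominal length* of an arc is the least length in its block, or zero if the arc lies in the remainder.

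4. *Distribute.* List the masses $(1-3\varepsilon)x_{i,e}$ by nonincreasing $d_e$. Pour them, in this order, into the listed pool arcs, one unit into each arc. There is enough room, since the total mass is at most $|U'|$. Let $p_{ie}$ be the mass of vertex $i$ poured into the pool arc $e$.

5. *Select.* Independently, each pool arc $e$ selects at most one vertex, choosing $i$ with probability $p_{ie}$. A selected vertex keeps an arc of greatest nominal length among those that selected it. The other pool arcs go to the other free vertices, one to each.

6. *Shuffle and rotate.* Independently for each block, permute its arcs uniformly at random among their holders. Then apply rotation.

**Theorem 1.** *For every fixed $\varepsilon=1/\ell$ with $\ell\ge4$ an integer,* ROTATE *runs in polynomial time and returns a bijection of expected value at least $(1-6\varepsilon)\frac\kappa2F^*$.*

**Proof:** There are at most $n^{2K}$ iterations, and each takes polynomial time. We analyze the iteration that agrees with an optimal bijection $\pi^*$ on the $K$ pairs. Write $F^*=F_1+F_2$, where $F_2$ is the contribution of the edges contained in $V'$.

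*Edges not contained in $V'$.* Let $D_s$ be the first pair that meets $\pi^*(S)$. By the choice of $D_s$, its length is at least the diameter of $\pi^*(S)$. With probability $1-\varepsilon$ this pair is not released, and a vertex $i\in S$ holds one of its arcs. Property 1 then applies to $i$ and any other vertex of $S$. So these edges earn at least $(1-\varepsilon)F_1/2$ in expectation.

*Edges contained in $V'$.* Since $\pi^*$ maps $V'$ onto $U'$, Corollary 1 gives
$$L(x)\ge(1-\varepsilon)\kappa F_2.$$
Condition on the outcome of Steps 1 and 2, and suppose that the event of Lemma 3 occurs.

If $z(t)>0$, then some distance in $U'$ exceeds $t$, so all $2\varepsilon K\ge C+M$ released arcs are longer than $t$. The pool then contains at least $(1-3\varepsilon)z(t)+M$ arcs longer than $t$, and all but at most $M$ of them have nominal length above $t$.

Thus, for every $t\ge0$, at least $(1-3\varepsilon)z(t)$ pool arcs have nominal length above $t$. Consequently Step 4 pours all mass of length above $t$ into arcs of nominal length above $t$.

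Fix an edge $S\subseteq V'$, and put $x_S=\sum_{i\in S}x_i$. Let $N_S$ be the greatest nominal length held in $S$ after Step 5. Taking the product over pool arcs of nominal length above $t$, we get
$$\Pr[N_S\le t]\le\prod_e\Big(1-\sum_{i\in S}p_{ie}\Big)\le\exp\big(-(1-3\varepsilon)x_S(t)\big).$$
Integrating and using the concavity of $f$ gives $\mathbb EN_S\ge(1-3\varepsilon)\operatorname{val}(x_S)$.

Now condition also on Step 5, and suppose that $N_S>0$. Let $i\in S$ attain $N_S$, and fix another vertex $j\in S$. Given the arc that $j$ holds after the shuffle, the arc of $i$ is uniform over at least $M-1$ arcs, each of length at least $N_S$. At most $3\ell$ of them lie on the cycle of $j$, and $3\ell/(M-1)=\varepsilon$. By Property 1, the expected diameter of $S$ is at least $(1-\varepsilon)N_S/2$.

Including the probability of the event in Lemma 3, the edges contained in $V'$ earn at least $(1-\varepsilon)^3(1-3\varepsilon)\kappa F_2/2$ in expectation. Adding the two contributions proves the theorem. □

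**Remark 1.** In both parts of the proof, the second vertex $j$ may be any vertex of $S$ other than $i$. Suppose that each edge $S$ comes with a graph on $S$ without isolated vertices, and earns only the greatest distance between two adjacent vertices. The same guarantee then holds, even relative to the optimum for diameters. This covers, for example, the greatest distance from a designated vertex of $S$ to the others.

## 5. Hardness of approximation

The hard instances have a cluster of central points and a limited supply of outer points at distance 1 from it. Some pairs of outer points are at distance 2. In a positive instance every edge can receive such a pair. In a negative instance almost no edge can, and only about a $\kappa$ fraction of the edges can receive an outer point at all.

We use two known results. A *game* consists of a simple regular graph of positive degree, a finite label set, and a set of accepted label pairs for each edge. Its *value* is the largest fraction of edges accepted under a labeling of the vertices. The first fact follows from the PCP theorem and parallel repetition (Raz, 1998; see Arora and Barak, 2009, Chapter 22).

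**Fact 2.** *For every $\theta>0$ there is a $k$ such that it is NP-hard to distinguish games with $k$ labels and value 1 from games with $k$ labels and value at most $\theta$.*

The usual construction has a biregular bipartite graph. Replacing each vertex by as many twins as its degree makes the graph regular and preserves the value.

The second fact is the coverage theorem of Feige (1998), in the form for several budgets given by Ezra et al. (2024).

**Fact 3.** *Fix $\Lambda>1$ and a sufficiently small $\theta>0$. Let a hypergraph $(V_0,E_0)$ and an integer $p$ be given, with every vertex lying in exactly a $1/p$ fraction of the edges. It is NP-hard to distinguish the following cases:*

- *some $p$ vertices meet all edges;*
- *for every $\lambda\le\Lambda$, any $\lambda p$ vertices meet at most an $f(\lambda)+\theta$ fraction of the edges.*

To hide the pairs at distance 2, we use the random sparsification of Makarychev et al. (2014). Their reduction from label cover leaves most target points unused. We cannot afford this, because spare outer points would help with coverage. They observe that for linear unique games, several copies of the constraint graph can be used to fill the target. The following lemma gives us the symmetry needed for this without assuming hardness of unique games.

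Call a game *shift invariant* if its label set is $\mathbb Z_q$ and acceptance of $(s,s')$ on an edge depends only on $s-s'$.

**Lemma 4.** *For every $\theta>0$ there is a $q$ such that it is NP-hard to distinguish shift invariant games over $\mathbb Z_q$ of value 1 from those of value at most $5\theta$.*

**Proof:** Start from a game of Fact 2. Put $\gamma=\theta/k$, and choose $q\ge k^4/(\gamma^2\theta)$. The new vertices are the pairs $(v,h)$, where $v$ is an old vertex and $h\in\mathbb Z_q^k$.

Join $(v,h)$ to $(v',h')$ whenever $vv'$ is an old edge. Accept $(s,s')$ on this edge if
$$s-h_r=s'-h'_{r'}$$
for some pair $(r,r')$ accepted on $vv'$. The new game is shift invariant. If a labeling $r(v)$ satisfies every old edge, then the labeling $s(v,h)=h_{r(v)}$ satisfies every new edge.

Suppose that the old value is at most $\theta$, and fix a labeling $s$ of the new game. Say that $(v,h)$ *offers* the element $s(v,h)-h_r$ *through* $r$. An element is *popular at $v$* if $(v,h)$ offers it for at least a $\gamma$ fraction of all $h$. At most $k/\gamma$ elements are popular at $v$.

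Call $(v,h)$ *ambiguous* if it offers popular elements through two different indices $r,r'$. In that case $h_r-h_{r'}$ is a difference of two popular elements. So the fraction of ambiguous $h$ is at most $k^2(k/\gamma)^2/q\le\theta$.

Decode each $(v,h)$ to an index through which it offers a popular element, or to an arbitrary index if there is none. If a uniformly random new edge is accepted under $s$, then one of three events occurs.

- Its ends offer a common element that is unpopular at one of the two old vertices. Each end offers at most $k$ elements, so this has probability at most $2k\gamma=2\theta$.
- One of its ends is ambiguous. This has probability at most $2\theta$.
- The decoded indices are accepted on the old edge. Choosing a random $h$ for each $v$ and decoding gives a labeling of the old game, so this has probability at most $\theta$.

The total is at most $5\theta$. □

**Lemma 5.** *For every $\delta\in(0,1)$ there is a randomized polynomial-time reduction that maps a Boolean formula to two simple graphs $G,H$ on a common vertex set $X$. With probability at least $9/10$, all of the following hold:*

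1. *$G$ has at least one edge, and its maximum degree is at most $1+\delta$ times its average degree.*
2. *If the formula is satisfiable, some permutation of $X$ maps every edge of $G$ to an edge of $H$.*
3. *Otherwise, every permutation maps at most a $\delta$ fraction of the edges of $G$ to edges of $H$.*

**Proof:** Apply Lemma 4 with $\theta=\delta/16$. Replace every vertex by the same, sufficiently large, polynomial number of twins. This preserves the value and gives a game on a $D$-regular graph $\Gamma$ with $N$ vertices, where $D\ge\sqrt N$ and $N$ exceeds any required constant.

Form $\Gamma'$ by keeping each edge independently with probability $\alpha=\theta/(24q^2)$. Its expected number of edges is $m=\alpha DN/2=\Omega(N^{3/2})$. With probability $1-o(1)$, three statements hold.

(a) Every degree of $\Gamma'$ lies between $(1-\theta)\alpha D$ and $(1+\theta)\alpha D$.

(b) If the formula is unsatisfiable, every labeling satisfies at most $6\theta m$ edges of $\Gamma'$.

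(c) Let $g$ be any map of the vertex set to itself that takes each value at most $q$ times. Then fewer than $\theta m$ edges $e$ of $\Gamma'$ are mapped by $g$ to an edge of $\Gamma'$ other than $e$.

Statements (a) and (b) follow from Chernoff bounds, with union bounds over the $N$ vertices and the $q^N$ labelings.

For (c), fix $g$ and consider the pairs $(e,g(e))$ of distinct edges of $\Gamma$. An edge occurs in at most $q^2+1$ such pairs. If $\theta m$ pairs survive in $\Gamma'$, we can therefore choose $t=\lceil\theta m/(4q^2)\rceil$ surviving pairs that involve $2t$ distinct edges. The probability of this is at most
$$\binom{m/\alpha}{t}\alpha^{2t}\le\Big(\frac{e\,m\alpha}{t}\Big)^t\le2^{-t}.$$
Since $t=\Omega(N^{3/2})$, a union bound over the $N^N$ maps proves (c).

Put $X=V(\Gamma)\times\mathbb Z_q$. For each edge $vv'$ of $\Gamma'$, the graph $G$ joins $(v,j)$ to $(v',j)$ for all $j$. The graph $H$ joins $(v,s)$ to $(v',s')$ for all pairs $(s,s')$ accepted on that edge.

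Assertion 1 follows from (a). If a labeling $s$ satisfies every edge, then by shift invariance the permutation $(v,j)\mapsto(v,s(v)+j)$ proves assertion 2.

For assertion 3, restrict a permutation to one layer $j$, and write it as $(v,j)\mapsto(g(v),s(v))$. The map $g$ takes each value at most $q$ times. If an edge of this layer is mapped into $H$, there are three possibilities:

- $g$ moves it to another edge of $\Gamma'$, which happens for fewer than $\theta m$ edges;
- $g$ exchanges its ends, which happens for at most $N/2\le\theta m$ edges;
- $g$ fixes its ends and $s$ satisfies it, which happens for at most $6\theta m$ edges.

The layer has at least $(1-\theta)m$ edges, and $8\theta/(1-\theta)\le\delta$. □

**Theorem 2.** *Let $\varepsilon>0$. Unless $NP\subseteq BPP$, no randomized polynomial-time algorithm for* MAX DIAMETER ASSIGNMENT *with unrestricted edge sizes has expected performance guarantee $\kappa/2+\varepsilon$.*

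**Proof:** Choose a small rational $\theta>0$ with $44\theta<\varepsilon$, and put $\Lambda=1/\theta$ and $\delta=\theta^3$. From the same formula, construct $(V_0,E_0)$ and $p$ by Fact 3, and $G,H$ by Lemma 5. Assume that the conclusions of Lemma 5 hold. We may also assume that no edge of $E_0$ is empty, since otherwise the formula is evidently unsatisfiable. Then $|V_0|\ge p$.

The vertex set of our instance is $X\times V_0$. We describe the weights as a probability distribution on edges. Choose a uniformly random edge of $G$ with a random orientation $(x,x')$, and choose $S,S'\in E_0$ uniformly and independently. The resulting edge is
$$(\{x\}\times S)\cup(\{x'\}\times S').$$

There are $p$ *outer* points of type $y$ for every $y\in X$. The remaining $|X|(|V_0|-p)$ points are *central*. Distinct central points are at distance $\theta$. Two outer points whose types are adjacent in $H$ are at distance 2. All other pairs of distinct points are at distance 1. This is a metric.

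*The satisfiable case.* Take $p$ vertices of $V_0$ that meet all edges of $E_0$, and a permutation $\varphi$ that maps $G$ into $H$. In the set $\{x\}\times V_0$, place the copies of these $p$ vertices on the outer points of type $\varphi(x)$. Every edge then has diameter 2, so $F^*=2$.

*The unsatisfiable case.* Fix a bijection $\pi$, and let $\lambda_xp$ be the number of outer points given to $\{x\}\times V_0$. Then $\sum_x\lambda_x=|X|$. By the degree bound, either end $x$ of a random edge of $G$ satisfies $\mathbb E\lambda_x\le1+\delta$.

Call $x$ *heavy* if $\lambda_x>\Lambda$. The probability that $x$ or $x'$ is heavy is at most $4\theta$, so this event contributes at most $8\theta$ to $F(\pi)$.

The diameter of any edge is at most $\theta+I_1+I_2$. Here $I_1$ indicates that the edge receives an outer point, and $I_2$ that it receives two points at distance 2. For given $x,x'$ that are not heavy, Fact 3 and the independence of $S,S'$ give
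$$\mathbb EI_1\le f(\lambda_x+\lambda_{x'})+2\theta.$$
By concavity, the contribution of $I_1$ from such pairs is at most
$$f(2+2\delta)+2\theta\le\kappa+3\theta.$$

To bound $I_2$, let $\nu_{xy}p$ be the number of outer points of type $y$ given to $\{x\}\times V_0$ if $x$ is not heavy, and put $\nu_{xy}=0$ otherwise. The matrix $\nu$ has row sums at most $\Lambda$ and column sums at most 1. Every vertex of $V_0$ belongs to $S$ with probability $1/p$. So the contribution of $I_2$ from pairs with no heavy end is at most
$$Z=\mathbb E_{(x,x')}\sum_{(y,y'):\,yy'\in H}\nu_{xy}\nu_{x'y'}.$$

Let each $x\in X$ independently propose at most one type, choosing $y$ with probability $\nu_{xy}/(4\Lambda)$. Keep the proposals of types proposed exactly once, and extend them to a permutation of $X$. Given that $x$ proposes $y$ and $x'$ proposes $y'\ne y$, the probability that some other vertex proposes $y$ or $y'$ is at most $1/2$. Hence the expected fraction of edges of $G$ mapped into $H$ is at least $Z/(32\Lambda^2)$. By Lemma 5,
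$$Z\le32\Lambda^2\delta=32\theta.$$
Altogether,
$$F(\pi)\le8\theta+\theta+(\kappa+3\theta)+32\theta=\kappa+44\theta<\kappa+\varepsilon.$$

An algorithm with guarantee $\kappa/2+\varepsilon$ has expected value at least $\kappa+2\varepsilon$ in the satisfiable case. No value exceeds 2, so its output exceeds $\kappa+\varepsilon$ with probability at least $\varepsilon/2$. A constant number of runs would therefore decide satisfiability with bounded error. □

**Remark 2.** Fix a rational $\tau\ge1$, and allow symmetric distances that satisfy only $d(u,v)\le\tau(d(u,z)+d(z,v))$. Unless $NP\subseteq BPP$, the threshold for unrestricted edge sizes is then $\kappa/(2\tau)$. The algorithm uses the triangle inequality only in Property 1, where $d_e/2$ becomes $d_e/(2\tau)$. In the reduction, replacing the distance 2 by $2\tau$ gives the values $2\tau$ and $\kappa+O(\tau\theta)$ in the two cases.
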